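\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}

\title{Causal Bandits: The Pareto Frontier up to Constants,\\ for Low-Rank Contexts, Fixed Marginals, and Semi-Benign Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit learner that observes a post-action context can lower its regret if the context $d$-separates the action from the reward, at the price of a weaker guarantee if it does not. Liu, Attias and Roy (2024) determined this trade-off up to logarithmic factors, for one context, stochastic rewards and worst-case marginals. We determine it up to universal constants, with the number of context values replaced by the \emph{rank} of the marginals. The result covers several candidate contexts at once, and its upper bound holds for adversarial rewards. The main tool is a stability inequality for Tsallis entropy weighted by Lewis weights. It shows that marginals of rank $d$ admit regret $O(\sqrt{dT})$ under $d$-separation, however many actions and context values there are. For one context, we also find the frontier for every individual choice of marginals, in terms of its minimax regret, and the frontier across all degrees of violation of $d$-separation.
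\end{abstract}

\section{Introduction}

Side information can speed up learning a great deal, but usually only under an assumption that the learner cannot check in advance. It is then important to know how much it costs to bet on the assumption.

We study this question in a bandit with $K$ actions and horizon $T$, where each action produces a reward and a \emph{post-action context} in a set $\cZ$. The law of the context under each action, called its \emph{marginal}, is known. An environment is \emph{conditionally benign} if the action has no influence on the reward once the context is given \citep{BWR}. Regret $\tilde O(\sqrt{|\cZ|T})$ is then possible \citep{Lu}, whereas the minimax regret over all environments has order $\sqrt{KT}$.

\citet{BWR} showed that these two rates cannot be attained together. \citet{LAR} found the trade-off between a benign rate $R_1$ and a worst-case rate $R_0$. Their main theorem says that if
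\begin{equation}\label{eq:old}
R_1\ge\sqrt{|\cZ|T},\qquad R_0\ge\sqrt{KT},\qquad R_0R_1\ge KT,
\end{equation}
then both rates are attainable up to a factor $O(\log T)$. It also says that $R_0R_1=\Omega(KT)$ is necessary unless $R_0=\Omega(T)$.

This leaves more open than a logarithm. A context can take very many values and still carry little information about the action. There may be several candidate contexts, each only approximately benign. The lower bound also uses marginals tuned to $R_0$, while a learner cares about the marginals it has been given. So we ask:
\begin{center}
\emph{What is the exact order of the price of adaptivity, and how does it depend on the contexts?}
\end{center}
Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:main}, we consider candidate contexts whose marginals have ranks $d_1,\dots,d_m$, and set $d_0=K$. Up to universal constants, the frontier is described by the single condition
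\[
\min_i R_i\ \ge\ \sum_{j=0}^m \frac{d_jT}{R_j}.
\]
For $m=1$ this removes the logarithms from the theorem of \citet{LAR} and replaces $|\cZ|$ by the rank. One follow-the-regularized-leader algorithm attains the whole frontier, even for adversarial rewards.
\item In Section~\ref{sec:fixed}, we find the frontier for \emph{every} fixed choice of marginals of one context. The amount that adaptivity adds to the benign minimax regret depends on the marginals only through their total variation diameter.
\item In Section~\ref{sec:semi}, we find the optimal regret profiles over environments ranging from benign to arbitrary. \citet{LAR} proposed the study of such ``semi-benign'' frontiers as future work.
\end{itemize}

\subsection{Related Work}

\paragraph{Causal bandits.} The model goes back to \citet{LLR}, and its benign case is also known as mediator feedback. In that case, with marginals of rank $d$, \citet{LAR} obtain regret $O(\sqrt{dT\log(KT)})$ through linear bandits. \citet{Eldowa} obtain a leading term $\sqrt{\mathcal CT\log K}$, where $\mathcal C\le d-1$ is a chi-squared capacity. Recently, \citet{DLOS} obtained $O(\sqrt{\min\{K,|\cZ|\}T})$, along with gap-dependent bounds, by combining Tsallis entropies of the action and context distributions. These three results assume that the environment is benign. Since $d\le\min\{K,|\cZ|\}$, our $O(\sqrt{dT})$ bound implies the last rate. It improves the known bounds in terms of rank by a factor $\sqrt{\log K}$, which has order $\sqrt d$ when $K=2^d$. The capacity bound can be smaller for particular marginals, and Section~\ref{sec:fixed} accounts for this.

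\paragraph{Model selection.} \citet{LAR} combine two base learners by dynamic balancing \citep{Cutkosky}. Hedged FTRL \citep{Foster,MZ} gives trade-offs of the same shape with no logarithmic overhead, for base learners that are stable under importance weighting. It is the closest precedent for the way we balance contexts, but it supplies no base learner whose regret is governed by the rank. We take from these works, and from \citet{Lat}, the idea of handicapping each option by a linear bias.

\paragraph{Pareto optimal frontier.} \citet{Lat} characterized up to constants the attainable regrets against individual arms of a stochastic bandit. Our condition is a rank-weighted analogue of his. Our lower bounds apply the change of measure used there, and by \citet{BWR} and \citet{LAR}, to new instances.

\section{Problem Setup}

Let $\cA$ be a set of $K\ge2$ actions. A \emph{stochastic environment} $\nu=(\nu_a)_{a\in\cA}$ assigns to each action a joint law of contexts $(Z^1,\dots,Z^m)$ and a reward $Y\in[0,1]$. Here $m\ge1$, and $Z^j$ lies in a finite set $\cZ_j$. In round $t\le T$ the learner plays $A_t$ and observes a fresh sample $(Z^1_t,\dots,Z^m_t,Y_t)$ from $\nu_{A_t}$. We regard the action itself as one more context, $Z^0_t=A_t$, with $\cZ_0=\cA$.

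The learner knows $T$ and the marginals $q=(q^j_a)$, where $q^j_a\in\mathbb R^{\cZ_j}$ is the law of $Z^j$ under $a$. Environments are always understood to have the given marginals. We delete context values that no action can produce. The \emph{rank} of $q^j$ is $\dim\mathrm{span}\{q^j_a:a\in\cA\}$, so $q^0$ has rank $K$. For example, the rank is at most $d$ if the action affects the context only through a hidden variable with $d$ values.

An \emph{adversarial environment} picks a stochastic environment $\nu_t$ before each round, as a function of the past. Writing $\mu_\nu(a)=\E_{\nu_a}[Y]$, the regret of a policy $\pi$ is
\[
\Reg(\pi,\nu)=\max_{a\in\cA}\E\sum_{t=1}^T\big(\mu_{\nu_t}(a)-Y_t\big).
\]
In the stochastic case let $\mu^*=\max_a\mu_\nu(a)$. The regret is then the expected sum of the \emph{gaps} $\mu^*-\mu_\nu(A_t)$. Policies may randomize. The letters $c,C$ denote positive universal constants that can change between occurrences.

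\paragraph{Conditionally benign property.} A stochastic environment is \emph{$j$-benign} if, for every $z$, the law of $Y$ given $Z^j=z$ is the same under all actions $a$ with $q^j_a(z)>0$. We measure violations by the \emph{defect}
\[
\beta_j(\nu)=\max\big\{\E_{\nu_a}[Y\mid Z^j=z]-\E_{\nu_b}[Y\mid Z^j=z]\ :\ q^j_a(z)q^j_b(z)>0\big\}\in[0,1].
\]
If $\nu$ is $j$-benign then $\beta_j(\nu)=0$. An adversarial environment is $j$-benign if every $\nu_t$ is. All environments are $0$-benign, so index $0$ represents the worst case.

\section{The Pareto Regret Frontier}\label{sec:main}

Fix $K$, $T$ and positive integers $d_1,\dots,d_m$, and let $d_0=K$.

\begin{definition}
A vector $R=(R_0,\dots,R_m)$ of positive numbers is \emph{realizable} if, whenever each $q^j$ has rank at most $d_j$, there is a policy with regret at most $R_j$ in every $j$-benign stochastic environment, for all $j$ simultaneously. The \emph{exploration cost} of $R$ is
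\[
\Lambda(R)=\sum_{j\,:\,R_j\le T/64}\frac{d_jT}{R_j}.
\]
\end{definition}

The sum omits rates of order $T$, which every policy attains.

\begin{theorem}\label{thm:main}
For every vector $R$ of positive numbers:
\begin{enumerate}
\item Upper bound: the vector $\big(64(R_j+\Lambda(R))\big)_{j=0}^m$ is realizable, and the same guarantees hold in adversarial environments.
\item Lower bound: suppose $d_1,\dots,d_m\ge3$ and $d_1+\dots+d_m\le K$. If $R$ is realizable, then $\Lambda(R)\le3200\min_jR_j$.
\end{enumerate}
\end{theorem}

Under the hypotheses of the second part, our algorithm therefore matches every realizable vector in all coordinates, up to a factor independent of $K$, $T$, $m$ and the context spaces.

\subsection{Upper Bounds}

We weight the context values using the following change of density, due to \citet{Lewis}. Appendix~\ref{app:upper} includes the short proof.

\begin{lemma}[Lewis weights]\label{lem:lewis}
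Let $V\subseteq\mathbb R^{\cZ}$ be a $d$-dimensional subspace on which no coordinate vanishes identically. There are weights $w_z>0$ and unit vectors $u_z\in\mathbb R^d$ such that
\[
\sum_zw_zu_zu_z^\top=I,\qquad V=\big\{(w_z\langle u_z,\theta\rangle)_{z\in\cZ}:\theta\in\mathbb R^d\big\}.
\]
In particular $\sum_zw_z=d$.
\end{lemma}

Let $w^j$ be such weights for the span of $\{q^j_a:a\in\cA\}$. Algorithm~\ref{alg:main} keeps a distribution $p$ over pairs $(j,a)$. Drawing $(j,a)$ means playing $a$ and learning from the outcome as if context $j$ were benign. The loss estimate is that of EXP4 \citep{Auer}, and the regularizer is a weighted form of the one in INF and Tsallis-INF \citep{AB,ZS}.

\begin{algorithm}[ht]
\caption{Lewis-INF}\label{alg:main}
\textbf{Input:} a nonempty set $\cJ\subseteq\{0,\dots,m\}$ and biases $\tau_j>0$ for $j\in\cJ$.
\begin{enumerate}
\item For a distribution $p$ on $\cJ\times\cA$, define
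\begin{gather*}
x^j(p)=\sum_ap(j,a)q^j_a,\qquad \rho_j(p)=\sum_ap(j,a),\\
\Psi(p)=-2\sqrt T\sum_{j\in\cJ}\sum_{z\in\cZ_j}\sqrt{w^j_z\,x^j_z(p)},\qquad b(p)=\frac1T\sum_{j\in\cJ}\tau_j\rho_j(p).
\end{gather*}
\item \textbf{For} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Let $p_t$ minimize the convex function $F_t=\Psi+(T+t)\,b+\sum_{s<t}\hat\ell_s$.
\item Draw $(J_t,A_t)\sim p_t$ and play $A_t$.
\item With $j=J_t$ and $z=Z^j_t$, define $\hat\ell_t(p)=(1-Y_t)\,x^j_z(p)/x^j_z(p_t)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The usual analysis of Tsallis entropy treats coordinates separately, and so pays for the number of context values. The next inequality uses the fact that $x^j(p)$ can only move within a low-dimensional subspace. It is the main technical step of the paper.

\begin{proposition}[Stability]\label{prop:stab}
Let $V,w$ be as in Lemma~\ref{lem:lewis}. Let $x\in V$ have positive coordinates with sum $\rho$, and let $\eta>0$. Define
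\[
D(x',x)=\sum_z\sqrt{\frac{w_z}{x_z}}\Big(\sqrt{x'_z}-\sqrt{x_z}\Big)^2,\qquad
\sigma_z=\sup_{x'\in V,\ x'\ge0}\Big\{1-\frac{x'_z}{x_z}-\frac{D(x',x)}\eta\Big\}.
\]
Then $\sum_zx_z\sigma_z\le48\,\eta\sqrt{d\rho}$.
\end{proposition}

The factor $\sqrt\rho$ says that a context which is seldom used adds little instability. The bias $b$ can then absorb it, which gives the following bound. Both proofs are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:alg}
Suppose each $q^j$ has rank at most $d_j$. In every adversarial environment, and for every $i\in\cJ$, the regret of Algorithm~\ref{alg:main} is at most
\[
3\tau_i+577\sum_{j\in\cJ}\frac{d_jT}{\tau_j}+\E\sum_{t=1}^T\beta_i(\nu_t).
\]
\end{theorem}

To obtain the upper bound of Theorem~\ref{thm:main}, take $\cJ=\{j:R_j\le T/64\}$ and $\tau_j=14R_j$. For $i\in\cJ$, the regret in $i$-benign environments is at most $42(R_i+\Lambda(R))$. For $i\notin\cJ$ it is at most $T<64R_i$. If $\cJ$ is empty, any policy will do.

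\begin{corollary}\label{cor:one}
Let $m=1$ and let $q^1$ have rank $d$. If $R_1\ge\sqrt{dT}$, $R_0\ge\sqrt{KT}$ and $R_0R_1\ge KT$, then one policy has regret at most $192R_1$ in all benign environments and at most $192R_0$ in all environments, stochastic or adversarial.
\end{corollary}

\begin{proof}
Since $d\le K$, the hypotheses still hold after replacing $R_1$ by $\min\{R_0,R_1\}$. Then $\Lambda(R)\le2R_1\le2R_0$.
\end{proof}

In particular, benign regret $O(\sqrt{dT})$ is compatible with worst-case regret $O(K\sqrt{T/d})$. The rate $\sqrt{dT}$ is optimal for $T\ge d\ge2$, because marginals consisting of $d$ distinct point masses give a $d$-armed bandit.

\subsection{Lower Bounds}

All our lower bounds use the fact that a policy must keep trying any action that could be the best. Let $N_a$ be the number of times action $a$ is played.

\begin{lemma}\label{lem:explore}
Let $\nu$ be a stochastic environment in which, given the action and all contexts, $Y$ is Bernoulli with mean in $[1/4,1/2]$. Let $0<\Delta\le1/8$, and let action $a$ have gap at most $\Delta$. Obtain $\nu^a$ from $\nu$ by adding $2\Delta$ to all conditional means under action $a$. If $\Reg(\pi,\nu^a)\le\Delta T/8$, then
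\[
\E_{\nu,\pi}[N_a]\ge\min\Big\{\frac T2,\ \frac1{80\Delta^2}\Big\}.
\]
\end{lemma}

For Theorem~\ref{thm:main} we build one environment that is benign for all contexts at once. Context $j$ forces the exploration of its own group of about $d_j$ actions, and these costs add up. See Appendix~\ref{app:lower}.

\section{The Frontier for Fixed Marginals}\label{sec:fixed}

In this section and the next, $m=1$ and environments are stochastic. We drop the index of the context and write ``benign'' for $1$-benign. Fix any marginals $q$, and define
\[
M(q)=\inf_\pi\sup_{\nu\text{ benign}}\Reg(\pi,\nu),\qquad
\delta(q)=\max_{a,a'}\tfrac12\|q_a-q_{a'}\|_1 .
\]
Corollary~\ref{cor:one} gives $M(q)\le192\sqrt{dT}$ for rank $d$, but $M(q)$ can be much smaller.

\begin{theorem}\label{thm:fixed}
For every $q$ and every $R\in[\sqrt{KT},T/64]$, let
\[
P_q(R)=M(q)+\frac{KT}R\min\Big\{1,\frac{\delta(q)T}R\Big\}.
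\]
\begin{enumerate}
\item Upper bound: some policy has regret at most $CR$ in all environments and at most $CP_q(R)$ in all benign environments.
\item Lower bound: a policy with regret at most $R$ in all environments has regret at least $cP_q(R)$ in some benign environment.
\end{enumerate}
\end{theorem}

At $R=\sqrt{KT}$ the second term of $P_q(R)$ is $\min\{\sqrt{KT},\delta(q)T\}$. Gaps in a benign environment are at most $\delta(q)$, so a minimax bandit policy that ignores the context already attains this order. Thus, for every $q$, insisting on the minimax worst-case rate forfeits all but a constant factor of the benefit of the context.

The upper bound comes from a reduction that makes any policy robust. Unlike dynamic balancing, it needs no high-probability or anytime guarantee for that policy, and no knowledge of its regret.

\begin{proposition}\label{prop:wrap}
For every policy $\pi$ and every $R\in[\sqrt{KT},T]$ there is a policy $\pi'$, deterministic if $\pi$ is, with the following property. In every stochastic environment $\nu$, with largest gap $\Delta_{\max}$,
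\[
\Reg(\pi',\nu)\le C\min\Big\{R,\ \ \Reg(\pi,\nu)+\frac{KT}R\min\Big\{1,\frac{\Delta_{\max}T}R\Big\}\Big\}.
\]
\end{proposition}

Applying this to a policy with benign regret at most $2P_q(R)$ proves the upper bound of Theorem~\ref{thm:fixed}. Such a policy exists by the definition of $M(q)$ if $P_q(R)>0$. Otherwise $\delta(q)=0$ and every policy qualifies. The proposition is proved in Appendix~\ref{app:wrap}, and the lower bound in Appendix~\ref{app:lower}.

\citet{LAR} define policies as deterministic maps. Appendix~\ref{app:det} uses Proposition~\ref{prop:wrap} to attain every pair in \eqref{eq:old} up to a constant within that class too.

\section{Semi-Benign Environments}\label{sec:semi}

The defect interpolates between the benign case and the worst case. Define the \emph{profile} of a policy by
\[
\mathcal R_\pi(\beta)=\sup\{\Reg(\pi,\nu):\beta_1(\nu)\le\beta\},\qquad\beta\in[0,1].
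\]
A profile is a continuum of competing objectives. Nevertheless, the optimal profiles form a one-parameter family.

\begin{theorem}\label{thm:semi}
Let $T\ge K$ and let $q$ have rank $d\ge2$. For $B\in[\sqrt{dT},\sqrt{KT}]$, put
\[
\phi_B(\beta)=\min\{B+\beta T,\ KT/B\}.
\]
\begin{enumerate}
\item Upper bound: for every such $B$, some policy has $\mathcal R_\pi(\beta)\le126\,\phi_B(\beta)$ for all $\beta$.
\item Lower bound: suppose each $q_a$ is a point mass. For every policy there is such a $B$ with $\mathcal R_\pi(\beta)\ge c\,\phi_B(\beta)$ for all $\beta$.
\end{enumerate}
\end{theorem}

For the upper bound, apply Theorem~\ref{thm:alg} with $\tau_1=14B$ and $\tau_0=14KT/B$. The middle term is at most $84B$. Taking $i=1$ gives $126B+\beta T$. Taking $i=0$ gives $126KT/B$, because $B\le KT/B$. The lower bound is proved in Appendix~\ref{app:lower}.

\section{Conclusions and Discussions}

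We have determined the price of adapting to causal structure up to constants: over marginals of given ranks, for each fixed choice of marginals, and across degrees of violation. Some questions remain. Theorem~\ref{thm:fixed} reduces the adaptive problem to the benign minimax regret $M(q)$, for which we have no formula valid for every $q$. The lower bound of Theorem~\ref{thm:main} does not cover candidates whose ranks sum to more than $K$. We also assume exact marginals, and we do not address the gap-dependent questions of \citet{LAR}.

\begin{thebibliography}{99}
\bibitem[Audibert and Bubeck(2009)]{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Auer et~al.(2002)]{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem[Bilodeau et~al.(2022)]{BWR} B. Bilodeau, L. Wang, and D. M. Roy. Adaptively exploiting $d$-separators with causal bandits. \emph{NeurIPS}, 2022.
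\bibitem[Cutkosky et~al.(2021)]{Cutkosky} A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, and M. Purohit. Dynamic balancing for model selection in bandits and RL. \emph{ICML}, 2021.
\bibitem[Drazkowski et~al.(2026)]{DLOS} H. Drazkowski, W.-C. Lee, F. Orabona, and Y. Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.
\bibitem[Eldowa et~al.(2024)]{Eldowa} K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
\bibitem[Foster et~al.(2020)]{Foster} D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem[Lattimore et~al.(2016)]{LLR} F. Lattimore, T. Lattimore, and M. D. Reid. Causal bandits: Learning good interventions via causal inference. \emph{NeurIPS}, 2016.
\bibitem[Lattimore(2015)]{Lat} T. Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
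\bibitem[Lattimore and Szepesv\'ari(2020)]{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lewis(1978)]{Lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.
\bibitem[Liu et~al.(2024)]{LAR} Z. Liu, I. Attias, and D. M. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. \emph{ICML}, 2024. arXiv:2407.00950.
\bibitem[Lu et~al.(2020)]{Lu} Y. Lu, A. Meisami, A. Tewari, and Z. Yan. Regret analysis of bandit problems with causal background knowledge. \emph{UAI}, 2020.
\bibitem[Marinov and Zimmert(2021)]{MZ} T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Wu et~al.(2016)]{Wu} Y. Wu, R. Shariff, T. Lattimore, and C. Szepesv\'ari. Conservative bandits. \emph{ICML}, 2016.
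\bibitem[Zimmert and Seldin(2021)]{ZS} J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22, 2021.
\end{thebibliography}

\appendix

\section{Regret Analysis for Lewis-INF}\label{app:upper}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
Write $V=\{(\langle v_z,\theta\rangle)_z:\theta\in\mathbb R^d\}$, where the $v_z$ are nonzero and span $\mathbb R^d$. Minimize $\sum_z\|Lv_z\|_2-\log\det L$ over $d\times d$ matrices with $\det L>0$. The first term is a norm of $L$, so sublevel sets are compact and a minimizer exists. Put $w_z=\|Lv_z\|_2$ and $u_z=Lv_z/w_z$. Differentiating along $(I+sE)L$ at $s=0$ gives $\sum_zw_zu_z^\top Eu_z=\tr E$ for every matrix $E$. This is the first identity, and its trace gives $\sum_zw_z=d$. The second identity holds because $L$ is invertible.
\end{proof}

For $g\in\mathbb R^{\cZ}$ let $\Phi(g)=\sum_zw_zg_zu_zu_z^\top$. This map is linear and order preserving. Powers of vectors are taken coordinatewise.

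\begin{lemma}\label{lem:matrix}
Let $g$ have positive coordinates, let $r>0$, and let $G,H$ be positive definite. Then:
\begin{enumerate}
\item[(a)] $\Phi(g^{1/2})\preceq\Phi(g)^{1/2}$;
\item[(b)] $\tr\Phi(g)^{-r}\le\sum_zw_zg_z^{-r}$;
\item[(c)] $r\tr\big(G^{-r-1}(G-H)\big)\le\tr H^{-r}-\tr G^{-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
These are standard matrix inequalities.

(a) Let $U$ have rows $\sqrt{w_z}u_z^\top$, and let $S=\mathrm{diag}(g^{1/2})$. Since $U^\top U=I$, we have $UU^\top\preceq I$. Hence $\Phi(g^{1/2})^2=U^\top SUU^\top SU\preceq\Phi(g)$. Now use operator monotonicity of the square root.

(b) For a unit eigenvector $e$ of $\Phi(g)$, the numbers $w_z\langle u_z,e\rangle^2$ sum to one, and the eigenvalue $\lambda$ is the corresponding average of $g$. By Jensen's inequality, $\lambda^{-r}\le\sum_zw_z\langle u_z,e\rangle^2g_z^{-r}$. Sum over an orthonormal eigenbasis.

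(c) This is the tangent inequality at $G$ for the convex function $X\mapsto\tr X^{-r}$, whose gradient is $-rX^{-r-1}$.
\end{proof}

We also need a scalar inequality. If $f>0$, $g\ge0$ and $|\alpha|\sqrt f\le1/2$, then
\begin{equation}\label{eq:scalar}
\alpha(f-g)-\frac{(\sqrt g-\sqrt f)^2}{\sqrt f}\le2\alpha^2f^{3/2}.
\end{equation}
To see this, write $\sqrt g=(1+v)\sqrt f$ and $\gamma=\alpha\sqrt f$. The left side equals $\sqrt f\,(-2\gamma v-(1+\gamma)v^2)$, which is at most $\sqrt f\gamma^2/(1+\gamma)$.

\subsection{Proof of Proposition~\ref{prop:stab}}

We express the change in one coordinate as a linear combination of the changes in all coordinates, and apply \eqref{eq:scalar} to each of them. The combination depends on the scale of $x_z/w_z$. The contributions of the scales telescope, which is why no logarithm appears.

Put $f_z=x_z/w_z$, so that $\sum_zw_zf_z=\rho$. For integers $k\ge0$ let
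\[
s_k=2^{-k}\rho/d,\qquad G_k=\Phi\big((f+s_k)^{-1}\big).
\]
Let $k(z)$ be the least $k$ with $f_z>s_k$. If $k(z)\ge1$ then $f_z\le2s_{k(z)}$, so
\begin{equation}\label{eq:mass}
\sum_z\frac{w_zf_z}{s_{k(z)}}\le\frac\rho{s_0}+2d=3d.
\end{equation}

\paragraph{Step 1: summing over scales.} For $r>0$ define
\[
Q_r=\sum_z\frac{w_z}{f_z}\,u_z^\top G_{k(z)}^{-r-1}u_z=\sum_{k\ge0}\tr\big(G_k^{-r-1}H_k\big),
\qquad H_k=\sum_{z:k(z)=k}\frac{w_z}{f_z}u_zu_z^\top .
\]
If $k(z)=0$ then $1/f_z\le2/(f_z+s_0)$, so $H_0\preceq2G_0$. If $k(z)=k\ge1$ then $(f_z-s_k)(f_z-2s_k)\le0$, which rearranges to
\[
\frac1{6f_z}\le\frac{s_k}{(f_z+s_k)(f_z+2s_k)}=\frac1{f_z+s_k}-\frac1{f_z+s_{k-1}}.
\]
The right side is positive for all other $z$ as well, so $H_k\preceq6(G_k-G_{k-1})$. Lemma~\ref{lem:matrix}(c) and then (b) give
\[
Q_r\le2\tr G_0^{-r}+\frac6r\sum_{k\ge1}\big(\tr G_{k-1}^{-r}-\tr G_k^{-r}\big)
\le\Big(2+\frac6r\Big)\sum_zw_z(f_z+s_0)^r .
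\]
We have $\sum_zw_z(f_z+s_0)=2\rho$ and $\sum_zw_z=d$. Using Cauchy--Schwarz for $r=1/2$, we get
\begin{equation}\label{eq:Q}
Q_1\le16\rho,\qquad Q_{1/2}\le14\sqrt{2d\rho}.
\end{equation}

\paragraph{Step 2: bounding one coordinate.} Fix $z$, and write $s=s_{k(z)}$, $G=G_{k(z)}$ and $\xi_z=G^{-1}u_z$. We claim that
\begin{equation}\label{eq:one}
\sigma_z\le\frac{2\eta}{f_z^2}\,u_z^\top G^{-3/2}u_z+\frac{\eta\|\xi_z\|_2}{f_z\sqrt s}.
\end{equation}
Since $\sigma_z\le1$, we may assume that the last term is at most one.

Take $x'\in V$ with $x'\ge0$, and put $g_y=x'_y/w_y$ for $y\in\cZ$. Then
\[
D(x',x)=\sum_yw_y\frac{(\sqrt{g_y}-\sqrt{f_y})^2}{\sqrt{f_y}}.
\]
Because $x-x'\in V$, there is $\theta$ with $f_y-g_y=\langle u_y,\theta\rangle$ for all $y$. Define
\[
\alpha_y=\frac{\eta\,\langle u_y,\xi_z\rangle}{f_z(f_y+s)}.
\]
By the definition of $G$,
\[
\sum_yw_y\alpha_y(f_y-g_y)=\frac\eta{f_z}\xi_z^\top G\theta=\frac\eta{f_z}\langle u_z,\theta\rangle=\eta\Big(1-\frac{x'_z}{x_z}\Big).
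\]
Since $f_y+s\ge2\sqrt{f_ys}$ and $\|u_y\|_2=1$, our assumption gives $|\alpha_y|\sqrt{f_y}\le1/2$. So \eqref{eq:scalar} applies to every $y$, and
\[
1-\frac{x'_z}{x_z}-\frac{D(x',x)}\eta
\le\frac2\eta\sum_yw_y\alpha_y^2f_y^{3/2}
\le\frac{2\eta}{f_z^2}\,\xi_z^\top\Phi\big((f+s)^{-1/2}\big)\xi_z
\le\frac{2\eta}{f_z^2}\,\xi_z^\top G^{1/2}\xi_z .
\]
The last step is Lemma~\ref{lem:matrix}(a). As $\xi_z^\top G^{1/2}\xi_z=u_z^\top G^{-3/2}u_z$, this proves \eqref{eq:one}.

\paragraph{Step 3: conclusion.} Multiply \eqref{eq:one} by $x_z=w_zf_z$ and sum over $z$. Note that $Q_1=\sum_z(w_z/f_z)\|\xi_z\|_2^2$. By Cauchy--Schwarz, \eqref{eq:mass} and \eqref{eq:Q},
\[
\frac1\eta\sum_zx_z\sigma_z\le2Q_{1/2}+\sum_z\frac{w_z\|\xi_z\|_2}{\sqrt{s_{k(z)}}}
\le2Q_{1/2}+\sqrt{3dQ_1}\le\big(28\sqrt2+\sqrt{48}\big)\sqrt{d\rho}.
\]
The constant is less than $48$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

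Define $F_{T+1}$ and $p_{T+1}$ by the rule in Algorithm~\ref{alg:main}. Let $\E_t$ denote expectation given the past and $\nu_t$.

Every $x^j_z(p_t)$ is positive. Otherwise, mixing $p_t$ with weight $\epsilon$ of the uniform distribution would lower one term of $F_t$ by order $\sqrt\epsilon$ and raise the others by $O(\epsilon)$, contradicting minimality. In particular, $F_t$ is differentiable at $p_t$.

\paragraph{One round.} The function $D$ in Proposition~\ref{prop:stab} is the Bregman divergence of $x\mapsto-2\sum_z\sqrt{w_zx_z}$. Write $D_j$ for its version with weights $w^j$. All terms of $F_t$ other than $\Psi$ are linear, and each $D_j$ is nonnegative. So first-order optimality of $p_t$ gives, for $j=J_t$,
\[
F_t(p_{t+1})\ge F_t(p_t)+\sqrt T\,D_j\big(x^j(p_{t+1}),x^j(p_t)\big).
\]
Let $S_t$ be the quantity $\sigma_z$ of Proposition~\ref{prop:stab} for $x=x^j(p_t)$, $z=Z^j_t$ and $\eta=1/\sqrt T$. Since $1-Y_t\in[0,1]$, $D_j\ge0$ and $S_t\ge0$,
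\[
\hat\ell_t(p_t)-\hat\ell_t(p_{t+1})-\sqrt T\,D_j\big(x^j(p_{t+1}),x^j(p_t)\big)\le(1-Y_t)S_t\le S_t .
\]
Using $F_{t+1}=F_t+\hat\ell_t+b$, we obtain
\begin{equation}\label{eq:round}
F_{t+1}(p_{t+1})\ge F_t(p_t)+\hat\ell_t(p_t)-S_t+b(p_{t+1}).
\end{equation}

\paragraph{Summing over rounds.} Fix an action $a$, and let $e$ be the point mass at $(i,a)$. As $\Psi\le0$ and $b(e)=\tau_i/T$,
\[
F_{T+1}(p_{T+1})\le F_{T+1}(e)\le3\tau_i+\sum_{t=1}^T\hat\ell_t(e).
\]
Sum \eqref{eq:round} over $t$, substitute $F_1=\Psi+Tb+b$, and drop $b(p_{T+1})\ge0$. This gives
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\big(\hat\ell_t(p_t)-\hat\ell_t(e)\big)\le3\tau_i-\Psi(p_1)-Tb(p_1)+\sum_{t=1}^T\big(S_t-b(p_t)\big).
\end{equation}
We bound the right side using $\alpha\sqrt\rho-\gamma\rho\le\alpha^2/(4\gamma)$ for $\gamma>0$. Since $\sum_zx^j_z(p)=\rho_j(p)$ and $\sum_zw^j_z\le d_j$, Cauchy--Schwarz gives
\[
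-\Psi(p_1)-Tb(p_1)\le\sum_{j\in\cJ}\Big(2\sqrt{Td_j\rho_j(p_1)}-\tau_j\rho_j(p_1)\Big)\le\sum_{j\in\cJ}\frac{d_jT}{\tau_j}.
\]
The event $\{J_t=j,Z^j_t=z\}$ has conditional probability $x^j_z(p_t)$, whether or not $\nu_t$ is benign. So Proposition~\ref{prop:stab} gives
\[
\E_t[S_t]-b(p_t)\le\sum_{j\in\cJ}\Big(48\sqrt{\frac{d_j\rho_j(p_t)}T}-\frac{\tau_j\rho_j(p_t)}T\Big)\le576\sum_{j\in\cJ}\frac{d_j}{\tau_j}.
\]
Hence the left side of \eqref{eq:sum} has expectation at most $3\tau_i+577\sum_{j\in\cJ}d_jT/\tau_j$.

\paragraph{From estimates to rewards.} By definition, $\hat\ell_t(p_t)=1-Y_t$. Also,
\[
\E_t[\hat\ell_t(e)]=\sum_zq^i_a(z)\sum_{a':\,q^i_{a'}(z)>0}\frac{p_t(i,a')q^i_{a'}(z)}{x^i_z(p_t)}\,\E_{\nu_{t,a'}}[1-Y\mid Z^i=z].
\]
The inner sum is a weighted average. When $q^i_a(z)>0$, each conditional expectation in it is at most $\E_{\nu_{t,a}}[1-Y\mid Z^i=z]+\beta_i(\nu_t)$. Therefore $\E_t[\hat\ell_t(e)]\le1-\mu_{\nu_t}(a)+\beta_i(\nu_t)$, and
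\[
\E_t[\mu_{\nu_t}(a)-Y_t]\le\E_t[\hat\ell_t(p_t)-\hat\ell_t(e)]+\beta_i(\nu_t).
\]
Take expectations, sum over $t$, and maximize over $a$. \qed

\section{Making a Policy Robust}\label{app:wrap}

\subsection{Proof of Proposition~\ref{prop:wrap}}

We use MOSS \citep{AB}. It is a deterministic policy whose regret over a given horizon $n\ge K$ is at most $C\sqrt{Kn}$, in every $K$-armed stochastic bandit with rewards in $[0,1]$. The budget test below is in the spirit of \citet{Wu} and \citet{Cutkosky}.

\paragraph{Construction.} Let $\epsilon=R/T$ and $n_k=2^k\lceil K/\epsilon^2\rceil$. Then $K\le n_0\le T$. \emph{Audit $k$} is a fresh run of MOSS for $n_k$ rounds, and $\hat\mu_k$ denotes its average reward.

The policy $\pi'$ starts with audit $0$. Afterwards, let $k$ be the last completed audit, $N$ the number of rounds given to $\pi$ so far, and $U_N$ their total reward. If
\begin{equation}\label{eq:test}
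N\hat\mu_k-U_N\le3R,
\end{equation}
then $\pi'$ gives the next round to $\pi$, which sees only its own rounds. Otherwise it runs audit $k+1$. It repeats this until $T$ rounds have been played.

For the analysis, generate in advance a full $T$-round run of $\pi$ and full runs of all audits, independently. The policy $\pi'$ reveals initial segments of these runs. Let $\Gamma_N$ be the sum of the first $N$ gaps in the run of $\pi$, so that $\E\Gamma_T=\Reg(\pi,\nu)$. Let
\[
\Xi=\max_{N\le T}|N\mu^*-U_N-\Gamma_N|.
\]
The expression inside is a martingale whose increments lie, conditionally, in intervals of length one. Doob's inequality gives $\E\Xi\le\sqrt T$, and the maximal Azuma--Hoeffding inequality gives $\mathbb P(\Xi>R)\le2e^{-2\epsilon^2T}$.

Let $r_k$ be the regret of the full audit $k$, and let $\kappa=\min\{K/\epsilon,K\Delta_{\max}/\epsilon^2\}$. Only audits with $n_k\le2T$ can start. Since $r_k\le\min\{C\sqrt{Kn_k},\Delta_{\max}n_k\}$,
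\begin{equation}\label{eq:audit}
r_k\le C2^k\kappa,\qquad\sum_{k:\,n_k\le2T}r_k\le C\sqrt{KT}\le CR .
\end{equation}

\paragraph{The first bound.} The audits cost at most $CR$. Suppose that $\pi$ receives $N\ge1$ rounds in total. Then \eqref{eq:test} held for $N-1$ and some $k$, so
\[
\Gamma_N\le1+(N-1)\mu^*-U_{N-1}+\Xi\le1+3R+\Xi+T\sum_{k\ge0}(\mu^*-\hat\mu_k)_+ .
\]
Splitting $\mu^*-\hat\mu_k$ into average gap and average noise gives
\[
\E(\mu^*-\hat\mu_k)_+\le r_k/n_k+n_k^{-1/2}\le C2^{-k/2}\epsilon .
\]
Hence $\E\Gamma_N\le CR$.

\paragraph{The second bound.} The rounds given to $\pi$ cost at most $\E\Gamma_T$. Audit $k+1$ can start only if $n_k\le T$ and the event
\[
E_k=\{\Gamma_T>R\}\cup\{\Xi>R\}\cup\{\hat\mu_k>\mu^*+\epsilon\}
\]
occurs, since otherwise \eqref{eq:test} holds for all $N\le T$. This event is independent of the run of audit $k+1$. For $n_k\le T$, the Markov and Azuma--Hoeffding inequalities give
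\[
\mathbb P(E_k)\le\E\Gamma_T/R+3e^{-2\epsilon^2n_k}\le\E\Gamma_T/R+3e^{-2^k}.
\]
By \eqref{eq:audit},
\[
\Reg(\pi',\nu)\le\E\Gamma_T+r_0+\sum_{k:\,n_k\le T}\mathbb P(E_k)\,r_{k+1}\le C\,\Reg(\pi,\nu)+C\kappa .
\]
Substituting $\epsilon=R/T$ in $\kappa$ finishes the proof. \qed

\subsection{Deterministic Policies}\label{app:det}

We give a deterministic policy with regret $O(\sqrt{|\cZ|T})$ in benign stochastic environments. Applying Proposition~\ref{prop:wrap} to it with $R=R_0$ attains any pair in \eqref{eq:old} up to a constant. If $R_0>T$, the policy itself already does so. It is C-UCB \citep{Lu} with the bonus of MOSS.

Let $n=|\cZ|$. We may assume $n\le T$, and we put $\epsilon=\sqrt{n/T}$. In a benign environment, the successive rewards observed with context $z$ can be drawn in advance as an i.i.d.\ sequence with mean $\theta_z$. Let $\hat\theta_{z,s}$ be the average of the first $s$ of them. Define
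\[
I_{z,0}=1,\qquad I_{z,s}=\hat\theta_{z,s}+h_s,\qquad h_s=\sqrt{\tfrac4s\log\max\{1,1/(s\epsilon^2)\}}.
\]
If $z$ has been seen $s$ times before round $t$, let $I_z(t)=I_{z,s}$. The policy plays an action maximizing $\sum_zq_a(z)I_z(t)$.

Let $V_z=\sup_s(\theta_z-I_{z,s})_+$. Lemma~9.3 of \citet{LS}, which holds for independent $1$-subgaussian noise, states that $\mathbb P(V_z>v)\le15\epsilon^2/v^2$ for all $v>0$. Thus $\E V_z\le8\epsilon$. If $a^*$ is an optimal action, the choice of $A_t$ gives
\[
\mu^*-\mu_\nu(A_t)\le\sum_zq_{a^*}(z)V_z+\sum_zq_{A_t}(z)\big(I_z(t)-\theta_z\big).
\]
The last sum has the same expectation as $I_{Z_t}(t)-\theta_{Z_t}$. Each pair $(z,s)$ occurs in at most one round, so the regret is at most
\[
8\epsilon T+n+\epsilon T+\sum_z\sum_{s\ge1}\Big(h_s+\E(\hat\theta_{z,s}-\theta_z-\epsilon)_+\Big).
\]
Comparison with an integral gives $\sum_sh_s\le\frac2\epsilon\int_0^1\sqrt{\log(1/v)/v}\,dv\le C/\epsilon$. By Hoeffding's inequality, the expectations sum over $s$ to at most $\int_\epsilon^\infty\sum_{s\ge1}e^{-2sv^2}dv\le1/(2\epsilon)$. The regret is therefore $O(\epsilon T+n/\epsilon)=O(\sqrt{nT})$. \qed

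\section{Proofs of Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:explore}}

The two environments have the same marginals. In $\nu^a$ every action other than $a$ has gap at least $\Delta$, so $\E_{\nu^a,\pi}[N_a]\ge7T/8$. Suppose $\E_{\nu,\pi}[N_a]<T/2$. Then the two laws of the history are at total variation distance at least $3/8$. By Pinsker's inequality, their KL divergence is at least $9/32$.

For $v\in[1/4,1/2]$ and $v'=v+2\Delta\le3/4$,
\[
\mathrm{KL}\big(\mathrm{Ber}(v)\,\|\,\mathrm{Ber}(v')\big)\le\frac{4\Delta^2}{v'(1-v')}\le\frac{64\Delta^2}3 .
\]
The chain rule gives $9/32\le(64\Delta^2/3)\,\E_{\nu,\pi}[N_a]$. Hence $\E_{\nu,\pi}[N_a]\ge1/(80\Delta^2)$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

Replacing each $R_j$ by $\min\{R_j,R_0\}$ preserves realizability and $R_*:=\min_jR_j$, and does not decrease $\Lambda(R)$. So assume $R_j\le R_0$ for all $j$. Let $\cJ=\{j:R_j\le T/64\}$ and $\Delta_j=\min\{8R_j/T,1/8\}$.

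Split $\cA$ into one action $a_\circ$ and groups $\cA_0,\dots,\cA_m$. Their sizes are $n_j=d_j-2\ge1$ for $j\ge1$, and $n_0=K-1-\sum_{j\ge1}n_j\ge1$. Define $\nu$ as follows. Playing $a$ generates a bit $W$. It equals one with probability $1$ if $a=a_\circ$, and with probability $1-4\Delta_j$ if $a\in\cA_j$. The reward is Bernoulli with mean $(1+W)/4$. For $j\ge1$ the contexts are
\[
Z^j=\begin{cases}(W,a)&\text{if }a\in\cA_j,\\(W,\ast)&\text{otherwise.}\end{cases}
\]
The marginals $q^j_a$ with $a\notin\cA_j$ are supported on the same two points, so $q^j$ has rank at most $n_j+2=d_j$. Let $\pi$ realize $R$ for these marginals.

Each context $j\ge1$ reveals $W$, so $\nu$ is $j$-benign for all $j$ and $\Reg(\pi,\nu)\le R_*$. Actions in $\cA_j$ have gap $\Delta_j$.

Take $j\in\cJ$ and $a\in\cA_j$, and form $\nu^a$ as in Lemma~\ref{lem:explore} with $\Delta=\Delta_j$. No other action produces the values of $Z^j$ that $a$ produces. So $\nu^a$ is still $j$-benign, and $\Reg(\pi,\nu^a)\le R_j=\Delta_jT/8$. Applying the lemma to all these actions gives
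\[
R_*\ge\Reg(\pi,\nu)\ge\sum_{j\in\cJ}n_j\min\Big\{4R_j,\ \frac T{640R_j}\Big\}.
\]
Since $4R_j>R_*$, each minimum must equal its second entry. Hence $\Sigma:=\sum_{j\in\cJ}n_jT/R_j\le640R_*$.

For $j\ge1$ we have $d_j\le3n_j$, so these terms of $\Lambda(R)$ sum to at most $3\Sigma$. If $0\in\cJ$, then every index is in $\cJ$, and $KT/R_0\le2(K-1)T/R_0\le2\Sigma$. Thus $\Lambda(R)\le5\Sigma\le3200R_*$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:fixed}}

The supremum of the regret over benign environments is at least $M(q)$ by definition. It remains to obtain the second term of $P_q(R)$, and we may assume $\delta=\delta(q)>0$.

Choose $S\subseteq\cZ$ with $\max_aq_a(S)-\min_aq_a(S)=\delta$. After replacing $S$ by its complement if necessary, at least $K/2$ actions satisfy $q_a(S)\le\max_{a'}q_{a'}(S)-\delta/2$. Let $\Delta=8R/T\le1/8$ and $\gamma=\min\{1/4,\Delta/\delta\}$. Let $\nu$ be the benign environment in which $Y$ is Bernoulli with mean $1/4+\gamma\mathbf 1\{Z\in S\}$.

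All gaps are at most $\gamma\delta\le\Delta$, and at least $K/2$ of them are at least $\gamma\delta/2$. Every $\nu^a$ has regret at most $R=\Delta T/8$, so Lemma~\ref{lem:explore} applies to every action. Since $R^2\ge T$, its minimum equals $1/(80\Delta^2)$. Therefore
\[
\Reg(\pi,\nu)\ge\frac K4\min\Big\{\frac\delta4,\frac{8R}T\Big\}\frac{T^2}{5120R^2}\ge c\,\frac{KT}R\min\Big\{1,\frac{\delta T}R\Big\},
\]
as required. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:semi}}

The marginals consist of $d$ distinct point masses, so the benign environments include all $d$-armed Bernoulli bandits. Their minimax regret is at least $c\sqrt{dT}$ for $T\ge d\ge2$ \citep{Auer}. Thus $\mathcal R_\pi(0)\ge c\sqrt{dT}$. Set
\[
B=\min\big\{\sqrt{KT},\ \max\{\mathcal R_\pi(0),\sqrt{dT}\}\big\}.
\]
Then $\mathcal R_\pi(\beta)\ge\mathcal R_\pi(0)\ge cB$ for all $\beta$. This settles the case $\beta=0$. It also settles the case $B=\sqrt{KT}$, where $\phi_B\equiv B$. In the remaining case, $\beta>0$ and $\mathcal R_\pi(0)\le B$.

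Let $\Delta=\min\{\beta/8,K/(320B)\}$. Choose a context value $z_0$ produced by at most $K/2$ actions. Let $\nu$ be the benign environment in which $Y$ is Bernoulli with mean $1/4+\Delta\mathbf 1\{Z=z_0\}$. At least $K/2$ actions have gap $\Delta$, and every $\nu^a$ has defect at most $2\Delta\le\beta$.

Suppose that $\mathcal R_\pi(\beta)\le\Delta T/8$. Then Lemma~\ref{lem:explore} gives
\[
\mathcal R_\pi(0)\ge\frac K2\min\Big\{\frac{\Delta T}2,\frac1{80\Delta}\Big\}\ge\min\Big\{\frac{\Delta T}2,\ 2B\Big\}.
\]
This is impossible, because $\mathcal R_\pi(0)$ is at most both $\Delta T/8$ and $B$. Hence
\[
\mathcal R_\pi(\beta)>\Delta T/8\ge c\min\{\beta T,KT/B\}.
\]
Finally, $\phi_B(\beta)\le B+\min\{\beta T,KT/B\}\le C\,\mathcal R_\pi(\beta)$. \qed

\end{document}
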